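\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\NCD}{\mathit{NCD}}

\begin{document}

\title{An Exact Metric Normalization of the Information Distance of Multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Vit\'anyi proposed a normalization $e$ of the information distance
of finite multisets and stated that it is a metric up to an error
$O((\log K)/K)$. We show that four strings can violate its triangle inequality
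by $1/88-o(1)$, and we prove a stronger theorem for a different normalization.
Two explicit functions of prefix Kolmogorov complexities, with values in
$[0,1]$, satisfy the metric axioms with no error term on multisets of all
cardinalities. On pairs they agree with the normalized information distance up
to $O((\log K)/K)$. For monotone submodular measures of information we also
prove a corrected triangle inequality for $e$ itself, with the best constant.
Our construction gives exact metrics for every compressor and finite
collection of files, given a bound on the failure of distributivity. One of
them needs only $\binom n2+n+1$ compressions for $n$ files, and the other is at
most $4/3$ times as large. With oracle access to a monotone submodular
function, approximating the latter within any fixed factor below $4/3$ takes
exponentially many queries.

{\em Index Terms}---
Normalized information distance, normalized compression distance, multisets,
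triangle inequality, Kolmogorov complexity, submodular functions
\end{abstract}

\section{Introduction}

Kolmogorov complexity measures how much information {\em one} object contains
\cite{LV08}, and information distance measures how much separates {\em two}
objects \cite{BGLVZ98}. Dividing that distance by the larger of the two
complexities gives the normalized information distance (NID)
\begin{equation}\label{eq.pairs}
e(x,y)=\frac{\max\{K(x|y),K(y|x)\}}{\max\{K(x),K(y)\}},
\end{equation}
which is a metric up to vanishing error terms \cite{Li04}. With compressed
lengths in place of complexities it becomes the normalized compression distance
(NCD) used in clustering and classification \cite{CV05}. Often one has to
measure the spread of a whole collection, such as a class of training examples
\cite{CV15} or a suite of software tests \cite{FPCY16}. This calls for a metric
that extends \eqref{eq.pairs} to {\em many} objects and takes their joint
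information into account.

\subsection{Related Work}

The information distance of a multiset $X$ was introduced in \cite{Li08}. We
use it in the form $E_{\max}(X)=\max_{x\in X}K(X|x)$. Vit\'anyi \cite{Vi11}
formulated metric axioms for multisets and showed that several natural
normalizations of $E_{\max}$ violate them. Cohen and Vit\'anyi \cite{CV15}
then proposed
\begin{equation}\label{eq.cv}
e(X)=\max_{U\subseteq X,\ |U|\ge2}e_1(U),\qquad
e_1(U)=\frac{\max_{x\in U}K(U|x)}{\max_{x\in U}K(U\setminus\{x\})},
\end{equation}
with $e=0$ on singletons. Their main result, Theorem III.7, states that $e$
satisfies the metric axioms up to $O((\log K)/K)$, where $K$ is the largest
complexity involved. The compression version of \eqref{eq.cv} ranges over
exponentially many submultisets, and they give a heuristic lower estimate for
it without a bound on its accuracy. We know of no later correction or
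strengthening of that theorem.

Later work on precision concerns the unnormalized distance; see \cite{Ba20}
for pairs and sets. For pairs, adding a constant turns the unnormalized
distance into an exact metric \cite{BGLVZ98}, \cite[Theorem 5]{Hu25}, and the
NID with shortest programs as conditions is a metric up to $O(1/K)$
\cite{Li04}. Exact pairwise metrics of a similar shape are known for set
cardinalities and submodular functions \cite{KH21,Ko16}. Functions on finite
sets with a many-point triangle inequality are studied as {\em diversities}
in \cite{BT12}.

\subsection{Results}

Section~\ref{sect.prel} fixes notation. Section~\ref{sect.nid} opens with
multisets for which
\[
e(XY)\to\tfrac7{11},\qquad e(XZ)\to\tfrac12,\qquad e(ZY)\to\tfrac18
\]
as all complexities grow. Hence Theorem III.7 of \cite{CV15} is false as
stated. We then maximize a quotient where \eqref{eq.cv} divides two maxima.
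This leads to our main result, Theorem~\ref{theo.main}: two normalizations
$d^-\le d^+$ that are metrics {\em exactly}, on all finite nonempty multisets
of strings. They reduce to \eqref{eq.pairs} on pairs up to $O((\log K)/K)$.
Unlike the largest pairwise distance, they are at least
$1-\min_{x\in X}K(x)/K(X)$ on every finite set $X$.

In Section~\ref{sect.sharp} we return to $e$. When information is measured by
a monotone submodular function, we prove
\[
e(XY)\le e(XZ)+e(ZY)+\tfrac12\,e(XZ)\,e(ZY)\,(1-e(XY)),
\]
with equality for a two-parameter family. For Kolmogorov complexity and
bounded cardinalities this holds up to a logarithmic term divided by the least
complexity of a member. Section~\ref{sect.ncd} gives exact metrics for
compressors whose failure of distributivity is bounded. In
Section~\ref{sect.comp} we show that one of them is computed with quadratically
many compressions and bounds the other up to a factor $4/3$. In the oracle
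model for monotone submodular functions, no algorithm with subexponentially
many queries achieves a smaller constant factor.

\section{Preliminaries}\label{sect.prel}

Strings are finite and binary. We put $t_+=\max\{t,0\}$, and an empty maximum
is $0$. Inside an $O$-term, $\log t$ stands for $\log_2(t+1)$.

\subsection{Kolmogorov Complexity}

$K(u|w)$ is the conditional prefix complexity for a fixed optimal machine, and
$K(u)\ge1$ is the unconditional one. We use the Kraft inequality
$\sum_u2^{-K(u)}\le1$ and the theorem of Levin, G\'acs and Chaitin that
$K(u,w)=K(w)+K(u|w,K(w))+O(1)$; see \cite{LV08}. The latter implies
$K(u,w)\le K(w)+K(u|w)+O(1)$ and
\begin{align}
K(u|w)&=K(u,w)-K(w)+O(\log K(w)),\label{eq.soi}\\
K(u,v,w)+K(w)&\le K(u,w)+K(v,w)+O(1).\label{eq.basic}
\end{align}

\subsection{Multiset}

Multisets are finite and nonempty, and $XY$ is the union of $X$ and $Y$ with
multiplicities added. The {\em support} of a multiset is the set of its
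distinct members. The complexity of a set or multiset is that of the sorted
list of its members. We identify $x$ with $\{x\}$, so that $K(\{x\})=K(x)$ and
we can write $S\cup x$ and $S\setminus x$. We put $K(\emptyset)=0$.

\subsection{Information Functions}

An {\em information function} $f$ is a real function on the finite subsets of
some ground set, with $f(\emptyset)=0$ and $f(S)>0$ otherwise. We write
\[
f(S|T)=f(S\cup T)-f(T),\qquad m(X)=\min_{x\in X}f(x),
\]
but $K(\cdot|\cdot)$ always keeps its usual meaning. We say that $f$ has
{\em slack $\delta\ge0$ on sets of size $n$} if
\begin{equation}\label{eq.slack}
f(A\cup B)+f(C)\le f(A\cup C)+f(B\cup C)+\delta
\end{equation}
whenever $|A\cup B\cup C|\le n$. Empty sets are allowed, and so is $n=\infty$.
The cases $B=\emptyset$ and $C=\emptyset$ read
\begin{equation}\label{eq.mono}
f(A)\le f(A\cup C)+\delta,\qquad f(A\cup B)\le f(A)+f(B)+\delta.
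\end{equation}
Slack $0$ on all sets is equivalent to $f$ being monotone and submodular. Such
an information function is called a {\em polymatroid}. Joint entropy of
nonconstant finite-valued random variables is an example.

Complexity is far from monotone on large sets: the set of all strings of one
length is simple, while most of its subsets are not. We therefore also need
\begin{equation}\label{eq.hull}
\hat K(X)=\max_{S\subseteq X}K(S).
\end{equation}

\begin{lemma}\label{lem.K}
There is an integer $c\ge1$ such that
\begin{enumerate}
\item for every $k\ge1$, $K$ has slack $ck$ on sets of size $k+2$;
\item for all finite sets $A,B$ and all $z\in A\cap B$,
\[
\hat K(A\cup B)+K(z)\le\hat K(A)+\hat K(B)+c\log_2(\hat K(A\cup B)+1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1) Apply \eqref{eq.basic} to $A,B,C$. The triple determines $A\cup B$. The pair
$(A,C)$ is determined by $A\cup C$ and two bits per element, and likewise
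$(B,C)$.

2) The Kraft inequality, applied to singletons and to larger sets separately,
gives $2^{|A|}-1\le2\cdot2^{\hat K(A)}$. So $|A|\le\hat K(A)+2$. For
$S\subseteq A\cup B$, \eqref{eq.basic} yields
\[
K(S)+K(z)\le K(S\cap A,z)+K(S\cap B,z)+O(1).
\]
The pair $(S\cap A,z)$ is determined by the set $(S\cap A)\cup z\subseteq A$,
the index of $z$ in it, and one bit. Hence
$K(S\cap A,z)\le\hat K(A)+O(\log\hat K(A))$, and similarly for $B$. Maximize
over $S$ and use that $\hat K$ is monotone.
\end{proof}

\subsection{Metricity}

Following \cite{Vi11,CV15}, a nonnegative function $d$ on multisets is a
{\em metric} if it has these properties.
\begin{enumerate}
\item {\em Positive definiteness}: $d(X)=0$ exactly when the support of $X$ is
a singleton.
\item {\em Symmetry}: $d(X)$ does not depend on an ordering of $X$.
\item {\em Triangle inequality}: $d(XY)\le d(XZ)+d(ZY)$ for all $X,Y,Z$.
\end{enumerate}
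A {\em pseudometric} may also vanish on other multisets. These axioms leave no
room for multiplicities. Taking $\{x\}$ and $\{x,x\}$ for $Y$ and $Z$, in both
orders, gives $d(X\{x,x\})=d(X\{x\})$. We therefore define our distances on
sets, and evaluate them on a multiset through its support.

\begin{lemma}\label{lem.crit}
Let $d$ vanish on singletons, be monotone under inclusion, and satisfy
$d(A\cup B)\le d(A)+d(B)$ whenever $A\cap B\ne\emptyset$. Then $d$ is a
pseudometric. If it is positive on two-element sets, it is a metric.
\end{lemma}
\begin{proof}
The supports of $XZ$ and $ZY$ intersect, so $d(XY)\le d(XYZ)\le d(XZ)+d(ZY)$.
The rest is immediate.
\end{proof}

This criterion is standard for diversities \cite{BT12}. Note also that a
bounded pointwise supremum of pseudometrics is a pseudometric, and it is a
metric if one of them is.

\section{Normalized Information Distance}\label{sect.nid}

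We first explain why \eqref{eq.cv} has to be changed.

\begin{remark}\label{rem.ex}
Take a string of length $14\ell$ and complexity at least $14\ell$. Cut it into
blocks $s_0,\dots,s_5$ of lengths $4\ell,2\ell,3\ell,3\ell,\ell,\ell$, and put
\begin{equation}\label{eq.blocks}
x_1=s_0s_1s_4s_5,\qquad x_2=s_0s_2s_5,\qquad z=s_0s_3s_4,\qquad y=s_0s_3.
\end{equation}
Up to $O(\log\ell)$, the complexity of a set of these strings is the total
length of the distinct blocks in it. Indeed, those blocks describe the set, and
the set together with the other blocks describes the original string. In units
of $\ell$ the values are
\begin{gather*}
K(y)=7,\qquad K(x_1)=K(x_2)=K(z)=K(y,z)=8,\\
K(x_1,x_2)=K(x_1,y)=K(x_2,y)=K(x_1,z)=11,\qquad K(x_2,z)=12,\\
K(x_1,x_2,y)=K(x_1,x_2,z)=14.
\end{gather*}
Let $X=\{x_1,x_2\}$, $Y=\{y\}$, $Z=\{z\}$. By \eqref{eq.soi} the following
values hold up to $O((\log\ell)/\ell)$. The pairs in $XZ$ have distances
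$\frac38,\frac38,\frac48$, and $e_1(XZ)=\frac{14-8}{12}$, so $e(XZ)=\frac12$.
Next, $e(ZY)=\frac18$. The pairs in $XY$ have distances at most $\frac12$, and
$e_1(XY)=\frac{14-7}{11}$. Therefore
\[
e(XY)-e(XZ)-e(ZY)=\tfrac1{88}+O((\log\ell)/\ell).
\]
This contradicts \cite[Theorem III.7]{CV15}. The proof there passes to a
submultiset on which $e_1$ is maximal. That submultiset may miss $Z$, and the
proof then uses its Claim III.8 with $Z$ empty, where the claim fails.
\end{remark}

Replacing $z$ by $y$ raised the numerator of $e_1$ and lowered its denominator
at the same time. To prevent this we tie the two together, and ask what
fraction of the information in a group of members can be missing from one other
member.

\begin{definition}\label{def.pm}
For a finite set $X$ with $|X|\ge2$, let
\begin{align}
e^+(X)&=\max_{x\in X}\ \max_{\emptyset\ne S\subseteq X\setminus x}
\frac{K(S|x)}{K(S)},\label{eq.plus}\\
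e^-(X)&=\max\Big\{\frac{E_{\max}(X)}{K(X)},\
\max_{x,y\in X,\ x\ne y}e(x,y)\Big\}.\label{eq.minus}
\end{align}
Both are $0$ on singletons. For a polymatroid $f$, we obtain $e_f,e_f^+,e_f^-$
by writing $f$ for $K$ throughout the definitions of $e,e^+,e^-$.
\end{definition}

The idea of maximizing over subsets is from \cite{CV15}. The denominators
$K(X\setminus x)$ and, for pairs, $K(X)$ were tried on their own in
\cite[Section VIII]{Vi11} and rejected.

The next two lemmas show how small corrections make the quotients in
Definition~\ref{def.pm} exactly metric. The case distinction in the first
extends the one used for pairs in \cite{Li04}. Call $(x,S)$ a {\em $k$-pair of
$X$} if $x\in X$, $S\subseteq X\setminus x$ and $1\le|S|\le k$.

\begin{lemma}\label{lem.local}
Let $1\le k\le\infty$, and let $f$ have slack $\delta$ on sets of size $k+2$.
Then
\[
\sigma(X)=\max\Big\{\frac{f(S|x)+3\delta}{f(S)+4\delta}:\
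(x,S)\text{ is a $k$-pair of }X\Big\}
\]
is a pseudometric with values in $[0,1]$. If $\delta>0$, it is a metric.
\end{lemma}
\begin{proof}
Write $L(x,S)$ for the numerator and $W(S)$ for the denominator. By
\eqref{eq.mono}, $2\delta\le L(x,S)\le W(S)$. This gives the range, and
positivity if $\delta>0$. Clearly $\sigma$ is monotone and vanishes on
singletons.

Let $z\in A\cap B$, $\alpha=\sigma(A)$ and $\beta=\sigma(B)$, and let $(x,S)$
be a $k$-pair of $A\cup B$. By Lemma~\ref{lem.crit} it suffices to prove
$L(x,S)\le(\alpha+\beta)W(S)$. We may assume $\alpha+\beta<1$ and $x\in A$. Put
\[
P=((S\cap A)\cup z)\setminus x,\qquad T=S\setminus A.
\]
If $T$ is empty, $(x,S)$ is a $k$-pair of $A$. If $P$ is empty, then $x=z$ and
$(x,S)$ is a $k$-pair of $B$. So let both be nonempty. Then $|P|\le|S|$, so
$(x,P)$ is a $k$-pair of $A$, and $(z,T)$ is a $k$-pair of $B$. All sets below
lie in $S\cup x\cup z$, which has at most $k+2$ elements.

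{\em Case 1: $f(P)\le f(S)+\delta$.} Apply \eqref{eq.slack} to the triple
$((S\cap A)\cup x,\ T,\ z)$ to get $f(S|x)\le f(P|x)+f(T|z)+\delta$. Both
$W(P)$ and $W(T)$ are at most $W(S)+\delta$. Hence
\begin{align*}
L(x,S)&\le L(x,P)+L(z,T)-2\delta\\
&\le(\alpha+\beta)(W(S)+\delta)-2\delta\le(\alpha+\beta)W(S).
\end{align*}

{\em Case 2: $f(P)>f(S)+\delta$.} By \eqref{eq.mono}, $P\not\subseteq S$. So
$z\in P$ and $S\cup P=S\cup z$. Choose $b\in T$; then $(b,\{z\})$ is a $k$-pair
of $B$. Apply \eqref{eq.slack} to the triples $(S,x,P)$ and $(S,z,b)$:
\begin{align*}
f(S\cup x)+f(P)&\le f(S\cup z)+f(P\cup x)+\delta,\\
f(S\cup z)+f(b)&\le f(S)+f(\{z,b\})+\delta.
\end{align*}
Their sum is $f(x|S)\le f(x|P)+f(z|b)+2\delta$. Now
$W(S)-L(x,S)=f(x)-f(x|S)+\delta$, and likewise for $P$. Since
$W(z)\le W(P)+\delta$ and $W(P)\ge W(S)$, we obtain
\begin{align*}
W(S)-L(x,S)&\ge W(P)-L(x,P)-L(b,z)+\delta\\
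&\ge(1-\alpha)W(P)-\beta W(z)+\delta\\
&\ge(1-\alpha-\beta)W(P)\ \ge\ (1-\alpha-\beta)W(S).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem.global}
Let $F$ be a monotone information function and $m(X)=\min_{x\in X}F(x)$. Let
$\lambda(t)\ge0$ be nondecreasing, with $\lambda(t)/t$ nonincreasing, for
$t>0$. Suppose that
\[
F(A\cup B)+F(z)\le F(A)+F(B)+\lambda(F(A\cup B))\qquad(z\in A\cap B).
\]
Put $\rho=0$ on singletons and $\rho(X)=1-(m(X)-\lambda(F(X)))_+/F(X)$
otherwise. Then $\rho$ is a pseudometric with values in $[0,1]$.
\end{lemma}
\begin{proof}
The range is clear. Enlarging $X$ cannot raise $m(X)$ or lower $F(X)$, so
$\rho$ is monotone. Let $z\in A\cap B$ and $U=A\cup B$. We may assume
$|A|,|B|\ge2$ and $\rho(A),\rho(B)<1$. One of $m(A),m(B)$ equals $m(U)$ and the
other is at most $F(z)$. Hence
\begin{equation}\label{eq.num}
F(U)-m(U)\le F(A)-m(A)+F(B)-m(B)+\lambda(F(U)).
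\end{equation}
As $F(U)\ge F(A),F(B)$, it follows that
\[
\rho(U)\le\frac{F(A)-m(A)}{F(U)}+\frac{F(B)-m(B)}{F(U)}
+\frac{2\lambda(F(U))}{F(U)}\le\rho(A)+\rho(B).
\]
Now apply Lemma~\ref{lem.crit}.
\end{proof}

With $\delta=0$ and $\lambda=0$, the lemmas show that {\em $e_f^+$ and $e_f^-$
are pseudometrics for every polymatroid $f$}. Here we use that on a pair,
$e_f^+$ and $e_f$ both equal $1-(f(x)-f(x|y))/\max\{f(x),f(y)\}$.

For $K$ the slack grows with $k$. We deal with this by damping the $k$th metric
with an extra $2^k$ in the denominator and taking a supremum.

\begin{definition}\label{def.d}
Let $c$ be as in Lemma~\ref{lem.K}. For a finite set $X$ of at least two
strings, let $m(X)=\min_{x\in X}K(x)$ and
\begin{align}
\sigma_k(X)&=\max\Big\{\frac{K(S\cup x)-K(x)+3ck}{K(S)+2^k+4ck}:\
(x,S)\text{ is a $k$-pair of }X\Big\},\label{eq.sigma}\\
\rho(X)&=1-\frac{\big(m(X)-c\log_2(\hat K(X)+1)\big)_+}{\hat K(X)}.\nonumber
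\end{align}
Define $d^-=\max\{\rho,\sigma_1\}$ and $d^+=\max\{\rho,\sup_{k\ge1}\sigma_k\}$.
All these functions are $0$ on singletons.
\end{definition}

\begin{theorem}\label{theo.main}
The functions $d^-$ and $d^+$ are metrics, with no error term, on the
collection of all finite nonempty multisets of strings. Moreover:
\begin{enumerate}
\item For every finite nonempty set $X$,
$\ 1-m(X)/K(X)\le d^-(X)\le d^+(X)\le1$.
\item For $x\ne y$, $\ d^\pm(\{x,y\})=e(x,y)+O((\log K)/K)$, where
$K=\max\{K(x),K(y)\}$.
\item For every $n$ and every set $X$ with $2\le|X|\le n$,
$\ d^\pm(X)=e^\pm(X)+O((\log m)/m)$, where $m=m(X)$ and the constant depends
on $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function equal to $1$ on all nonempty sets is a polymatroid. So adding
$2^k$ to $K$ on nonempty sets preserves the slack in Lemma~\ref{lem.K}, and
$\sigma_k$ is a metric by Lemma~\ref{lem.local}. By Lemmas~\ref{lem.K} and
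\ref{lem.global}, with $F=\hat K$ and $\lambda(t)=c\log_2(t+1)$, the function
$\rho$ is a pseudometric. All take values in $[0,1]$. Hence $d^-$ and $d^+$ are
metrics. Item 1) follows from $\hat K\ge K$.

For the other items put $r(x,S)=(K(S\cup x)-K(x))/K(S)$.

\begin{claim}\label{claim.quot}
Let $|S|$ be bounded. The quotient in \eqref{eq.sigma} equals
$r(x,S)+O(1/K(S))$ for $k=|S|$. It is at most $r(x,S)+O((\log K(S))/K(S))$,
uniformly in $k$.
\end{claim}
\begin{proof}
Put $t=K(S)$. By \eqref{eq.mono}, $-O(1/t)\le r(x,S)\le1+O(1/t)$, which gives
the first statement. For every $k$ the quotient is at most
$r(x,S)_++3ck/(t+2^k)$. The last term is $O((\log t)/t)$: bound the denominator
below by $t$ if $2^k\le t$, and by $2^k$ otherwise.
\end{proof}

2) For $X=\{x,y\}$ the two quotients in \eqref{eq.sigma} are
$1-J/(K(x)+2^k+4ck)$ and $1-J/(K(y)+2^k+4ck)$, with the same $J\ge0$. So for
every $k$ the maximum is attained when $S$ is the more complex string. By
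Claim~\ref{claim.quot} and \eqref{eq.soi}, both $\sigma_1(X)$ and
$\sup_k\sigma_k(X)$ equal
\[
\frac{K(X)-m(X)}{K}+O\Big(\frac{\log K}{K}\Big)
=e(x,y)+O\Big(\frac{\log K}{K}\Big).
\]
Since $K\le\hat K(X)\le K(X)+O(1)$, the value $\rho(X)$ is at most this.

3) On bounded sets, $\hat K(X)=K(X)+O(1)$, and every nonempty $S\subseteq X$
has $K(S)=\Omega(m)$. Taking $S=X\setminus x$ in \eqref{eq.plus}, and using
$K(u|w)\le K(u)+O(1)$, we find
\begin{equation}\label{eq.range}
E_{\max}(X)/K(X)-O(1/m)\le e^\pm(X)\le1+O(1/m).
\end{equation}
Suppose $K(X)>m^2$. Since $E_{\max}(X)\ge K(X)-m-O(1)$, both $e^\pm(X)$ are
$1+O(1/m)$. By 1), so are both $d^\pm(X)$.

Suppose $K(X)\le m^2$. Then the errors in \eqref{eq.soi} are $O(\log m)$, and
the following hold up to $O((\log m)/m)$. First,
$\rho(X)=E_{\max}(X)/K(X)$. Second, $\sigma_1(X)=\max_{x\ne y}e(x,y)$ by the
proof of 2). Third, $\sup_k\sigma_k(X)=e^+(X)$ by Claim~\ref{claim.quot}.
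Together with \eqref{eq.range} this proves 3).
\end{proof}

\begin{remark}
The cardinality enters only the comparison in 3), not the metric axioms. The
proof of 2) also shows that $d^-(X)$ equals
$\max\{1-m/\hat K(X),\max_{x\ne y}e(x,y)\}$ up to $O((\log m)/m)$, with a
constant independent of $|X|$.

Furthermore, replace the condition $x$ in \eqref{eq.plus} by $(x,K(x))$, which
amounts to the convention of \cite{Li04}. For fixed $k$, the resulting function
differs from the exact metric $\sigma_k$ by only $O(1/m)$ on sets of at most
$k+1$ strings. So constant-bit precision extends from pairs to every bounded
cardinality.
\end{remark}

\section{Triangle Inequality for the Earlier Normalization}\label{sect.sharp}

The quantity \eqref{eq.cv} is in use, so it is worth knowing how far it is from
a metric. Let $f$ be a polymatroid. For a set $U$ with $|U|\ge2$ put
\[
\mu(U)=\min_{u\in U}f(u|U\setminus u),\qquad
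N(U)=f(U)-m(U),\qquad D(U)=f(U)-\mu(U).
\]
Then $D(U)=\max_uf(U\setminus u)$ is monotone in $U$, and $N(U)\le D(U)$. The
value $e_f(X)$ is the maximum of $N(U)/D(U)$ over the subsets $U$ of the
support of $X$. Submultisets with repeated members contribute nothing more,
because repetition keeps the numerator and raises the denominator to $f(U)$.

\begin{theorem}\label{theo.sharp}
Let $f$ be a polymatroid, and let $\alpha=e_f(XZ)$, $\beta=e_f(ZY)$ and
$\gamma=e_f(XY)$. Then
\begin{equation}\label{eq.sharp}
\gamma\le\alpha+\beta+\tfrac12\alpha\beta(1-\gamma).
\end{equation}
For all $0<\alpha<1$ and $0<\beta\le\alpha(1-\alpha)/2$, some polymatroid on
four points attains equality.
\end{theorem}
\begin{proof}
Since $\gamma\le1$, we are done whenever $\gamma\le\alpha+\beta$. So assume
$\gamma>0$ and $\alpha+\beta<1$, and by symmetry $\beta\le\alpha$. Let
$A_0,B_0$ be the supports of $XZ,ZY$, and fix $z\in Z$. Choose
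$U\subseteq A_0\cup B_0$ with $\gamma=N(U)/D(U)$. We may assume that $U$ lies
in neither $A_0$ nor $B_0$.

If $|U|=2$, then $\gamma\le\alpha+\beta$, because $e_f$ agrees with the
pseudometric $e_f^+$ on pairs. If $z\in U$, then \eqref{eq.num} with
$\lambda=0$ gives
\[
N(U)\le N(U\cap A_0)+N(U\cap B_0)\le(\alpha+\beta)D(U).
\]

There remains the case $|U|\ge3$ and $z\notin U$. Put $A=U\cap A_0$ and
$B=U\setminus A$; both are nonempty. Scale $f$ so that $f(z)=1$, and write
\[
p=m(A),\qquad q=m(B),\qquad \bar p=\min\{p,1\},\qquad \bar q=\min\{q,1\}.
\]
From $N(A\cup z)\le\alpha f(A\cup z)$ and $N(B\cup z)\le\beta f(B\cup z)$ we
get
\begin{equation}\label{eq.pq}
\bar p\ge1-\alpha,\qquad\bar q\ge(1-\beta)f(B\cup z)\ge1-\beta.
\end{equation}

\begin{claim}\label{claim.change}
With $\Phi(u,v)=(1-\alpha)\big(\frac v{1-\beta}-1\big)+(u-v)_++\alpha\beta$, we
have
\[
N(U)-\alpha D(U)\le\Phi(\bar p,\bar q)+\alpha\beta(q-\bar q).
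\]
\end{claim}
\begin{proof}
The function $N-\alpha D=(1-\alpha)f-m+\alpha\mu$ is at most $0$ on $A\cup z$.
We bound the change of each term on passing to $U$. By submodularity and
\eqref{eq.pq},
\[
f(U)-f(A\cup z)\le f(B|z)\le\bar q/(1-\beta)-1.
\]
Next, $m(A\cup z)-m(U)=\bar p-\min\{p,q\}\le(\bar p-\bar q)_+$.

For $\mu$, choose $b\in B$ with $f(b)=q$. Both $f(b|z)$ and $f(z|b)$ are at
most $\beta\max\{q,1\}=\beta(1+q-\bar q)$. If $\mu(A\cup z)$ is attained at
$z$, then
\[
\mu(U)\le f(b|A)\le f(z|A)+f(b|z).
\]
If it is attained at $a\in A$, then
\[
\mu(U)\le f(a|U\setminus a)\le f(a|(A\cup z)\setminus a)+f(z|b).
\]
In both cases $\mu(U)-\mu(A\cup z)\le\beta(1+q-\bar q)$. Add the three bounds
with weights $1-\alpha$, $1$ and $\alpha$.
\end{proof}

Put $\kappa=\beta(1+\alpha)/(2-\beta)$, and note that $\kappa\ge\alpha\beta$.

\begin{claim}\label{claim.corner}
$\Phi(u,v)\le\kappa(u+v)$ for $1-\alpha\le u\le1$ and $1-\beta\le v\le1$.
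\end{claim}
\begin{proof}
As $\Phi$ is convex, it suffices to check the four corners. We have
$\Phi(1,1-\beta)=\beta+\alpha\beta=\kappa(2-\beta)$ and
$\Phi(1-\alpha,1-\beta)=\alpha\beta\le\kappa(2-\alpha-\beta)$. For $v=1$,
\[
\Phi(u,1)=\frac{\beta(1-\alpha\beta)}{1-\beta}\le\beta(1+\beta)
\le\kappa(2-\alpha)\le\kappa(u+1).
\]
The first inequality uses $\alpha\ge\beta$. The second uses
$(1+\alpha)(2-\alpha)-(1+\beta)(2-\beta)=(\alpha-\beta)(1-\alpha-\beta)\ge0$.
\end{proof}

The two claims give $N(U)-\alpha D(U)\le\kappa(p+q)$. Choose a member of $U$ on
which $f$ equals $\max\{p,q\}$, and delete two other members in turn. By
submodularity each deletion lowers $f$ by at least $\mu(U)$. So
$\max\{p,q\}\le f(U)-2\mu(U)$. Adding $\min\{p,q\}=m(U)$ yields
$p+q\le2D(U)-N(U)$. Consequently $\gamma-\alpha\le\kappa(2-\gamma)$, and
multiplying by $2-\beta$ and rearranging gives \eqref{eq.sharp}.

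{\em Equality.} Put $w=2(1+\beta)/(2-\alpha)$. Then $w-1-\beta=\alpha w/2$, and
the assumption on $\beta$ gives $1<w\le1+\alpha$. Give the blocks
$s_0,\dots,s_5$ of \eqref{eq.blocks} the positive weights
\[
2-w,\quad \alpha w/2-\beta,\quad \alpha w/2,\quad \alpha w/2,\quad
\beta,\quad\beta.
\]
Let $f(S)$ be the total weight of the distinct blocks in $S$. This is a
polymatroid. The values $7,8,11,12,14$ listed in Remark~\ref{rem.ex} become
$1-\beta$, $1$, $w-\beta$, $w$ and $1+\alpha w$. The pairs in $XZ$ have
distance at most $w-1\le\alpha$, and the triple has quotient $\alpha$. So
$e_f(XZ)=\alpha$. Also $e_f(ZY)=\beta$, and
\[
e_f(XY)\ge\frac{\alpha w+\beta}{w-\beta}
=\frac{2\alpha+2\beta+\alpha\beta}{2+\alpha\beta}.
\]
This is the largest value that \eqref{eq.sharp} allows.
\end{proof}

Thus the constant $\frac12$ cannot be lowered. Remark~\ref{rem.ex} is the
equality case $\alpha=\frac12$, $\beta=\frac18$. If $\gamma>\alpha+\beta$, the
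excess is at most $\frac12\alpha\beta(1-\alpha-\beta)\le\frac1{54}$.

\begin{corollary}\label{cor.sharp}
For fixed $n$ and multisets of strings with $|XYZ|\le n$, the function $e$ of
\eqref{eq.cv} satisfies \eqref{eq.sharp} up to $O((\log K(XYZ))/m)$, where $m$
is the least complexity of a member of $XYZ$.
\end{corollary}
\begin{proof}
On the support of $XYZ$, $K$ has slack $\delta=cn$. Put
\[
f(S)=K(S)+\delta\sum_{i=0}^{|S|-1}(n-i).
\]
As a function of $|S|\le n$, the added term has first differences at least
$\delta$ and second differences $-\delta$. So $f(a|S)\ge0$ for $a\notin S$, and
$f(a|S\cup b)\le f(a|S)$ for distinct $a,b\notin S$. Hence $f$ is a polymatroid
within $O(1)$ of $K$. By \eqref{eq.soi}, passing from $e$ to $e_f$ changes each
numerator by $O(\log K(XYZ))$ and each denominator by $O(1)$. The denominators
are $\Omega(m)$ and the quotients are bounded. Now apply
Theorem~\ref{theo.sharp}.
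\end{proof}

\section{Normalized Compression Distance for Multisets}\label{sect.ncd}

Let $V$ be a finite collection of files in self-delimiting form, and let $G$ be
a compressor. For nonempty $S\subseteq V$, let $G(S)>0$ be the compressed length
of the sorted concatenation of $S$, and put $G(\emptyset)=0$. Since $V$ is
finite, every compressor has some slack on it. The smaller the slack, the more
informative the following distances are.

\begin{definition}
Let $G$ have slack $\delta$ on all subsets of $V$. For $X\subseteq V$ with
$|X|\ge2$, put
\begin{align*}
\NCD^+(X)&=\max_{x\in X}\ \max_{\emptyset\ne S\subseteq X\setminus x}
\frac{G(S|x)+3\delta}{G(S)+4\delta},\\
\NCD^-(X)&=\max\Big\{1-\frac{(\min_{x\in X}G(x)-\delta)_+}{G(X)+\delta(|X|-1)},\
\max_{x,y\in X,\ x\ne y}\frac{G(y|x)+3\delta}{G(y)+4\delta}\Big\}.
\end{align*}
Both are $0$ on singletons. For $\delta=0$ they are $e_G^+$ and $e_G^-$.
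\end{definition}

\begin{theorem}\label{theo.ncd}
If $G$ has slack $\delta>0$ on all subsets of $V$, then $\NCD^+$ and $\NCD^-$
are metrics on the multisets over $V$, with values in $[0,1]$. On a pair
$\{x,y\}$ they differ by at most $3\delta/\max\{G(x),G(y)\}$ from
\[
\NCD(x,y)=\frac{G(\{x,y\})-\min\{G(x),G(y)\}}{\max\{G(x),G(y)\}}.
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem.local} with $k=\infty$ covers $\NCD^+$, and with $k=1$ it covers
the second term of $\NCD^-$. For nonempty $S$ put $F(S)=G(S)+\delta(|S|-1)$. By
\eqref{eq.mono}, $F$ is monotone. If $z\in A\cap B$, then
$|A\cup B|-1\le(|A|-1)+(|B|-1)$, so \eqref{eq.slack} gives
$F(A\cup B)+F(z)\le F(A)+F(B)+\delta$. Hence Lemma~\ref{lem.global} with
$\lambda=\delta$ covers the first term.

Let $G(x)\le G(y)$. As in the proof of Theorem~\ref{theo.main}, the larger of
the two pair quotients is $s=(G(y|x)+3\delta)/(G(y)+4\delta)\in[0,1]$. Then
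$\NCD(x,y)-s=(4s-3)\delta/G(y)$. The first term of $\NCD^-$ is at most
$(G(y|x)+2\delta)/F(\{x,y\})\le\NCD(x,y)+2\delta/G(y)$.
\end{proof}

\begin{remark}
A compressor is {\em normal} \cite{CV05} if, up to terms logarithmic in the
lengths, it vanishes on the empty string and satisfies $G(uu)=G(u)$,
$G(u)\le G(uv)$, $G(uv)=G(vu)$, and distributivity,
$G(uv)+G(w)\le G(uw)+G(vw)$. For fixed $n$, such a compressor has slack
$O(\log\ell)$ on $n$ files of length at most $\ell$.

To see this, suppress logarithmic terms. If $G(u)=G(v)=G(uv)$, distributivity
gives $G(wu)=G(wv)$, and by rotation $u$ can be replaced by $v$ anywhere in a
word. This applies to $u$ and $uu$, since $G(u)\le G(uuu)\le G(uuuu)=G(u)$. It
then applies to $uv$ and $vu$, since $G(uvvu)=G(uvu)=G(uuv)=G(uv)$. So the order
and repetition of boundedly many files do not matter, and distributivity
becomes \eqref{eq.slack}.
\end{remark}

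\section{Computing the Normalized Compression Distance for Multisets}
\label{sect.comp}

Like \eqref{eq.cv}, $\NCD^+$ ranges over exponentially many subsets. The metric
$\NCD^-$ does not, and little is lost by using it.

\begin{theorem}\label{theo.fast}
Let $G$ have a given slack $\delta\ge0$ on all subsets of an $n$-element set
$X$. Then $\NCD^-(X)$ is computed with at most $\binom n2+n+1$ compressions,
and
\[
\NCD^+(X)\le\tfrac43\NCD^-(X).
\]
For every polymatroid $f$ we have $e_f^-\le e_f\le e_f^+\le\frac43e_f^-$.
\end{theorem}
\begin{proof}
Only the singletons, the pairs and $X$ itself are compressed. Put
$t=\NCD^-(X)$; we may assume $t<\frac34$. Consider a quotient
$L/W=(G(S|x)+3\delta)/(G(S)+4\delta)$ of $\NCD^+(X)$. If $|S|=1$, it is at most
$t$. So let $|S|\ge2$, let $F$ be as in the proof of Theorem~\ref{theo.ncd}, and
put $u=G(x)-\delta$. The first term of $\NCD^-$ gives $u\ge(1-t)F(X)>0$. Hence
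\[
L=F(S\cup x)-\delta|S|-G(x)+3\delta\le F(X)-u\le\frac{tu}{1-t}.
\]
For $y\in S$, the second term gives
$G(x|y)\le t(G(x)+4\delta)-3\delta\le tG(x)$. By \eqref{eq.slack},
$G(x|S)\le G(x|y)+\delta$. Therefore
\[
W-L=G(x)-G(x|S)+\delta\ge(1-t)G(x)\ge(1-t)u.
\]
Together these give $L/W\le t/(t+(1-t)^2)\le\frac43t$.

For a polymatroid, the case $\delta=0$ is $e_f^+\le\frac43e_f^-$. The bound
$e_f^-\le e_f$ follows from $D(X)\le f(X)$. Finally, if $x\in U$ has
$f(x)=m(U)$, then $N(U)/D(U)\le f(U\setminus x|x)/f(U\setminus x)$. So
$e_f\le e_f^+$.
\end{proof}

For $n$ files of length at most $\ell$ and a linear-time compressor, these
compressions take time $O(n^2\ell)$. The bound for the heuristic in
\cite[Theorem VI.1]{CV15} is $O(n^3\ell)$.

We now show that the factor $\frac43$ for $e_f^+$ cannot be improved cheaply.
The proof hides a set of low rank, a method taken from \cite{GHIM09,SF11}.

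\begin{theorem}\label{theo.lower}
Fix $1\le\theta<\frac43$. Suppose that a randomized algorithm queries the values
of an arbitrary polymatroid $f$ on a set $X$ of $n+1$ points, and with
probability at least $\frac23$ outputs a number $v$ with
$v\le e_f^+(X)\le\theta v$. Then it makes $2^{\Omega(n)}$ queries in the worst
case.
\end{theorem}
\begin{proof}
Choose an integer $t\ge2$ with $4/(3+1/t)>\theta$. For large $n$ put
$j=\lfloor n/(12t^2)\rfloor$ and $M=tj$. Write $X=Y\cup x$ with $|Y|=n$. For
$R,S\subseteq Y$ with $|R|=M$, let
\[
g(S)=\min\{M,|S|\},\qquad
g_R(S)=\min\big\{M,\ |S\setminus R|+\min\{|S\cap R|,j\}\big\}.
\]
For $h=g$ or $h=g_R$, and $T\subseteq X$, define
\[
f_h(T)=M[T\ne\emptyset]+M[T\cap Y\ne\emptyset]+g(T\cap Y)
+\min\{M,\ M[x\in T]+h(T\cap Y)\},
\]
where brackets denote indicators. Sums and truncations of monotone submodular
functions are monotone and submodular, so $f_h$ is a polymatroid. For nonempty
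$S\subseteq Y$,
\[
f_h(x)=2M,\qquad f_h(S)=2M+g(S)+h(S),\qquad f_h(S\cup x)=3M+g(S).
\]

\begin{claim}
If $f=f_g$, then $e_f^+(X)=\frac12$. If $f=f_{g_R}$, then $e_f^+(X)>\theta/2$.
\end{claim}
\begin{proof}
Let $f=f_g$. Every quotient $f(S|x)/f(S)$ equals $\frac12$. For $y\in Y$ we have
$f(x|y)/f(x)=(M-1)/(2M)$. Any other nonempty $T\subseteq X\setminus y$ contains
some $y'\in Y$, and then
\[
f(T)-f(T|y)=f(y)-f(y|T)\ge f(y)-f(y|y')=2M\ge f(T)/2.
\]
For $f=f_{g_R}$ we have $f(R|x)/f(R)=2M/(3M+j)>\theta/2$.
\end{proof}

So the event $v\le\frac12$ has probability at least $\frac23$ for $f_g$, and at
most $\frac13$ for each $f_{g_R}$. The two functions differ at $T$ only if
$S=T\cap Y$ has $|S\cap R|>j$ and $|S\setminus R|<M$, which forces $|S|<2M$. For
fixed $T$ and uniformly random $R$, this has probability at most
\[
\binom{2M}{j}\Big(\frac Mn\Big)^j\le\Big(\frac{6M^2}{jn}\Big)^j\le2^{-j}.
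\]
Run the algorithm on $f_g$ and on $f_{g_R}$ with the same random bits. The
queries of the first run are independent of $R$, and the two runs agree until
one of those queries is answered differently. With at most $Q$ queries, the
outputs therefore differ with probability at most $Q2^{-j}$. Hence
$Q\ge2^j/3$.
\end{proof}

\section{Conclusions and Discussion}

The information distance of multisets can be normalized so that the metric
axioms hold exactly and at every cardinality. The normalization of \cite{CV15}
does not achieve this even asymptotically. For polymatroids its defect is
governed by \eqref{eq.sharp}, and it lies between the two pseudometrics $e_f^-$
and $e_f^+$, which differ by a factor of at most $\frac43$. The classification
rules of \cite{CV15} use only the compression version of $e_1$, so the
counterexample does not affect the accuracies reported there. We have not
tested the new distances on data.

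Two questions remain. For polymatroids, the supremum of
$e_f(XY)-e_f(XZ)-e_f(ZY)$ lies between $\frac1{88}$ and $\frac1{54}$, and we do
not know its value. Nor do we know whether some exact metric is within
$O((\log m)/m)$ of $e^+$ with a constant independent of the cardinality.

\end{document}
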